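# Knowledge Acquisition and Consensus Formation in Large Populations: Sharp Rates for Joint Normality of Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hössjer, Díaz-Pachón and Rao considered $n$ Bayesian agents who retain possibly biased subsets of $N$ exponential family observations and pool their posteriors over a network. For a fixed population, they showed that the vector of the agents' posterior draws is asymptotically normal. We strengthen this weak limit to a finite-sample bound in total variation that allows the population to grow. We assume that the total influence on each agent is bounded, that each agent is reached by a non-vanishing share of the data, that the limiting opinions lie in a compact set, and that the priors are uniformly regular. Uniformly over all such networks, the error is at most a constant times $\tau\sqrt{nd/N}$. Here $d\le n$ counts the essentially different ways in which agents discard data, and the tail factor $\tau$ is bounded when the sufficient statistic is bounded. Joint normality thus holds for $n=o(N)$ when the sample space is finite or data are missing completely at random, and for $n=o(\sqrt N)$ in general. For normal data with known variance, $d\ge2$ and large $n$ and $N$, the worst-case error is exactly of order $\min\{1,\sqrt{nd\log(en/d)/N}\}$, and no other choice of normal approximation improves this order. The upper bounds extend, with an additional mixing term, to agents who communicate repeatedly while data arrive.

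**Keywords:** Bernstein–von Mises theorem, consensus formation, knowledge acquisition, logarithmic pooling, missing data, total variation

**MSC Classification:** 60F05, 62E17, 62F15, 91D30

## 1 Introduction

How much data is needed before the opinions of a large population follow a normal law? Statements about consensus involve all individuals at once. They therefore call for an approximation of the joint distribution of opinions whose accuracy is known when the population is large.

Our starting point is the model of Hössjer, Díaz-Pachón and Rao [6] for knowledge acquisition (KA) and consensus formation (CF). Each of $n$ agents keeps part of a common data set of size $N$ and computes a posterior without correcting for the discarded part. The agents then combine their posteriors by logarithmic pooling [5]. Let $\boldsymbol X_N$ contain one draw from each pooled posterior. The main result of [6], their Theorem 1, is that $\sqrt N(\boldsymbol X_N-\boldsymbol x_\infty)$ converges weakly to $\mathcal N(0,V)$, with explicit $\boldsymbol x_\infty$ and $V$. The population is fixed, and no error bound is given.

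For populations that are regular in the sense of Definition 1 below, we improve that theorem as follows.

1. We bound the total variation distance to the same law $\mathcal N(0,V)$ by $C\tau\sqrt{nd/N}$, for all $n$ and $N$. The constant does not depend on the network. The *diversity* $d$ is determined by the missingness mechanisms, and $\tau$ accounts for the tails of the data.
2. It follows that $n=o(N)$ suffices for finite sample spaces, for data missing completely at random, and for mechanisms taken from a fixed finite list. For normal data with the preference-based mechanisms of [6] and bounded preferences, $n=o(N/\log^2N)$ suffices. For arbitrary mechanisms, $n=o(\sqrt N)$ suffices.
3. For normal data with known variance we prove a matching worst-case lower bound, logarithm included, for $2\le d\le n$ and large $n$ and $N$. It holds against every normal approximation.
4. We allow influence weights that vary with the data point and depend on the data, provided their accumulated deviation from a fixed matrix is bounded. This gives a normal limit, with a rate, for the scheme of repeated communication in [6, Section 5.3], where only the limiting opinions were identified.

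Linear pooling of opinions goes back to DeGroot [2], and logarithmic pooling over networks with finitely many hypotheses is analysed in [9]. Apart from [6], the closest work is that of Wu and Uribe [14]. They prove Bernstein–von Mises theorems for each agent of a fixed connected network. Their agents have private data and more general likelihoods, so neither result contains the other. Shang, Hao and Cheng [13] approximate a growing number of posteriors based on disjoint subsamples, whereas our posteriors are dependent because the data are shared. A single misspecified posterior is treated in [8]. For a single posterior of growing dimension, Katsevich [7] obtains normality when the sample size is large compared with the squared dimension, up to model-dependent factors.

A similar restriction appears in general central limit theorems for sums of independent vectors $Y_k$; see [1, 3, 15] and the recent refinements [4, 12, 16]. In our problem a bound of the form $(E|Y_1|^4/N)^{1/2}$ is of order $n/\sqrt N$. We get beyond $n=o(\sqrt N)$ by separating the randomness of the shared data from that of the agents' individual decisions to discard them. Both parts are handled with an entropy inequality derived by the method of Bonis [1]. That inequality is only a tool here, and we claim no novelty for it.

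Section 2 describes the model. Section 3 states the upper and lower bounds, and Section 4 treats iterated updates. Section 5 gives examples and Section 6 a discussion. The proofs are in Appendix A.

## 2 Model for populations

### 2.1 Statistical model

We recall the model of [6], writing vectors as columns. The data $D_1,\dots,D_N$ are independent copies of $D\sim f(\cdot;x_0)$, where

$$f(z;x)=\exp\left[\eta(x)^TT(z)-\Lambda(\eta(x))\right],\qquad x\in\mathcal X,\tag{1}$$

is a minimal exponential family of densities with respect to a $\sigma$-finite measure on $\mathcal D$. We assume that $\mathcal X\subset\mathbb R^q$ is open, and that $\eta$ is a $C^2$-diffeomorphism of $\mathcal X$ onto an open subset of $\mathbb R^q$ contained in the natural parameter space. Write $\rho(x)=E_x[T(D)]$. The score is $\psi(z;x)=\eta'(x)^T[T(z)-\rho(x)]$, the Fisher information is $J(x)$, and the Kullback–Leibler divergence is

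$$\mathcal K(y,x)=\Lambda(\eta(x))-\Lambda(\eta(y))-\rho(y)^T[\eta(x)-\eta(y)].$$

The indicator $M_{jk}$ equals 1 if agent $A_j$ retains $D_k$, and

$$P(M_{jk}=1\mid D_k=z)=v_j(z).\tag{2}$$

The vectors $(D_k,M_{1k},\dots,M_{nk})$ are independent for different $k$, and $M_{1k},\dots,M_{nk}$ are conditionally independent given $D_k$. The mechanisms $v_j:\mathcal D\to[0,1]$ are arbitrary measurable functions.

Let $\boldsymbol W=(w_{ji})$, where $w_{ji}\ge0$ is the influence of $A_j$ on $A_i$, and let $P_{j0}$ be the prior density of $A_j$. The pooled posterior of $A_i$ is

$$P_i(x)\propto\pi_i(x)\prod_{k=1}^Nf(D_k;x)^{\bar M_{ik}},\qquad \pi_i=\prod_{j=1}^nP_{j0}^{w_{ji}},\qquad \bar M_{ik}=\sum_{j=1}^nw_{ji}M_{jk}.\tag{3}$$

If this function is not integrable, $P_i$ may be any distribution. Given all data and missingness indicators, the guesses $X_{iN}\sim P_i$ are drawn independently. They are stacked in $\boldsymbol X_N\in\mathbb R^{nq}$.

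Put $\bar v_i=E[\bar M_{i1}]$. The limiting opinion $x_{i\infty}$ of $A_i$ solves

$$\bar v_i\,\rho(x_{i\infty})=E[\bar M_{i1}T(D_1)],\tag{4}$$

and these opinions are stacked in $\boldsymbol x_\infty$. Let $H$ be block diagonal with blocks $H_i=\bar v_iJ(x_{i\infty})$. Let $\bar J$ be the covariance matrix of the vector with blocks $\bar M_{i1}\psi(D_1;x_{i\infty})$. The covariance matrix of [6, Theorem 1] is

$$V=H^{-1}\bar JH^{-1}+H^{-1}.\tag{5}$$

With $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, the error we study is

$$\mathcal E_N=\mathrm{TV}\left(\mathcal L\big(\sqrt N(\boldsymbol X_N-\boldsymbol x_\infty)\big),\ \mathcal N(0,V)\right).\tag{6}$$

### 2.2 Regular populations

Fix a compact set $\mathcal X_0\subset\mathcal X$ and a number $K\ge1$.

**Definition 1 (Regular population.)** A population is *regular* if the following holds for every $i$.

- (R1) $\sum_jw_{ji}\le K$ and $\bar v_i\ge1/K$.
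- (R2) Equation (4) has a solution $x_{i\infty}\in\mathcal X_0$.
- (R3) The ball of radius $1/K$ around $x_{i\infty}$ lies in $\mathcal X$, the function $\log\pi_i$ is finite and $K$-Lipschitz on it, and
$$\int_{\mathcal X}\pi_i(x)e^{-K\mathcal K(x_{i\infty},x)}dx\le K\pi_i(x_{i\infty}).$$ □

Condition (R1) bounds the influence that an agent receives, but not the influence that the agent exerts. One influencer may dominate the whole population. The network need not be connected.

**Remark 1 (Conditions that do not involve the network.)** Suppose that:

- the numbers $E[v_j(D)]$ are bounded away from zero;
- the means $E[v_j(D)T(D)]/E[v_j(D)]$ lie in a compact convex set $\mathcal R\subset\rho(\mathcal X)$;
- the priors are proper, with logarithms that are uniformly bounded and uniformly Lipschitz on a neighbourhood of $\mathcal X_0=\rho^{-1}(\mathcal R)$.

Then every $\boldsymbol W$ with unit column sums gives a regular population, with one and the same $K$. Indeed, (4) makes $\rho(x_{i\infty})$ a convex combination of the above means, and Hölder's inequality gives $\int\pi_i\le1$. If the priors are also uniformly bounded, the same holds for weights with $w_{ii}=1$ and bounded column sums, since $\pi_i$ is then at most a constant times $P_{i0}$. □

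### 2.3 Diversity of missingness mechanisms

Let $F(z)=(1+|T(z)|^2)^{1/2}$. The variable $F(D)$ has finite moments of all orders.

**Definition 2 (Diversity.)** Let $1\le d\le n$ be an integer. A population has *diversity at most $d$* if there are measurable functions $h_1,\dots,h_n$ on $\mathcal D$ that span a space of dimension at most $d$ and satisfy

$$E\left[F(D)^2\{v_j(D)-h_j(D)\}^2\right]\le d/n,\qquad j=1,\dots,n.\tag{7}$$ □

Taking $h_j=v_j$ shows that the diversity is at most the number of distinct mechanisms, and hence at most $n$. The tails of the data enter through

$$\tau(u)=\min\left\{t\ge1:\ E\left[F(D)^41(F(D)>t)\right]\le1/u\right\},\qquad u\ge1.\tag{8}$$

## 3 Knowledge acquisition and consensus formation as the numbers of data points and agents increase

The following is our main result.

**Theorem 1 (Joint beliefs of a large population.)** *There is a constant $C$, depending only on the family (1), $x_0$, $\mathcal X_0$ and $K$, such that for all $n,N\ge1$, every regular population of $n$ agents with diversity at most $d$ satisfies*

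$$\mathcal E_N\le C\,\tau(n/d)\sqrt{\frac{nd}N}.\tag{9}$$

*Suppose in addition that each $v_j$ is a multiple, by a factor in $[0,1]$, of one of the fixed functions $u_1,\dots,u_r:\mathcal D\to[0,1]$. Then*

$$\mathcal E_N\le C'\sqrt{\frac nN},\tag{10}$$

*where $C'$ may also depend on $u_1,\dots,u_r$.*

For a fixed regular population this gives the conclusion of [6, Theorem 1] in total variation, at rate $N^{-1/2}$. The data may be discrete.

**Corollary 1 (Explicit rates.)** *Every regular population satisfies*

$$\mathcal E_N\le Cn/\sqrt N.\tag{11}$$

*If its diversity is at most $d$, then $\mathcal E_N\le C\sqrt{nd/N}$ when $T$ is bounded, and*

$$\mathcal E_N\le C\sqrt{\frac{nd\log(en/d)}N}\tag{12}$$

*for normal data with known variance.*

The next theorem shows that (10), (11) and (12) cannot be improved in general.

**Theorem 2 (Sharpness.)** *Let $f(\cdot;x)$ be the $\mathcal N(x,1)$ density, and let $x_0=0$, $\mathcal X_0=\{0\}$ and $K=5$.*

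*(a) There are absolute constants $c>0$ and $n_0$ with the following property. For all $n,N\ge n_0$ and $2\le d\le n$, some regular population of $n$ agents has diversity at most $d$, has $\boldsymbol x_\infty=0$, and satisfies*

$$\mathrm{TV}\left(\mathcal L(\sqrt N\boldsymbol X_N),Q\right)\ge c\min\left\{1,\sqrt{\frac{nd\log(en/d)}N}\right\}\tag{13}$$

*for every normal distribution $Q$ on $\mathbb R^n$.*

*(b) For every even $n$, some regular population of $n$ agents without missing data satisfies $\mathcal E_N\ge\Phi(\sqrt{n/(N+1)})-1/2$ for all $N$. Here $\Phi$ is the standard normal distribution function.*

In the setting of Theorem 2, let $n\ge n_0$ and $2\le d\le n$ depend on $N\to\infty$. Then $\mathcal E_N\to0$ uniformly over regular populations of diversity at most $d$ if and only if $nd\log(en/d)=o(N)$. With unrestricted mechanisms, the condition is $n=o(\sqrt N)$.

**Remark 2 (The role of diversity.)** The guesses are random for three reasons: the posterior draws, the decisions to discard data, and the data themselves. The first two are conditionally independent between agents. For bounded $T$, the proof shows that each contributes an error of order at most $\sqrt{n/N}$, whatever the network. The data are shared, but they move the population in essentially $O(d)$ directions only. □

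**Corollary 2 (Simultaneous KA and CF.)** *Consider a sequence of regular populations, with fixed $\mathcal X_0$ and $K$, for which an applicable bound in Theorem 1 tends to zero. Then*

$$\max_i|X_{iN}-x_{i\infty}|=O_p\left(\sqrt{\log(en)/N}\right).$$

*Hence $\max_i|X_{iN}-x_0|\to0$ in probability if and only if $\max_i|x_{i\infty}-x_0|\to0$. Likewise, $\max_{i,j}|X_{iN}-X_{jN}|\to0$ in probability if and only if $\max_{i,j}|x_{i\infty}-x_{j\infty}|\to0$.*

## 4 Iterated updates of beliefs

Pooling $L$ times amounts to replacing $\boldsymbol W$ by $\boldsymbol W^L=(w^{(L)}_{ji})$; see [6, Proposition 1]. For unit column sums, and under the conditions of Remark 1, Theorem 1 therefore holds with constants that do not depend on $L$.

If agents communicate while data arrive, different data points receive different weights. The following result covers this case.

**Theorem 3 (Weights that vary with the data.)** *Consider a regular population with weight matrix $\boldsymbol W$. In (3), let the $\pi_i$ be any non-random functions that satisfy (R3), and replace $\bar M_{ik}$ by $\sum_jw_{ji,k}M_{jk}$. The weights $w_{ji,k}\ge0$ may be arbitrary measurable functions of all data and missingness indicators, provided that*

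$$\sum_{j=1}^n|w_{ji,k}-w_{ji}|\le b_{ik},\qquad\sum_{k=1}^Nb_{ik}\le b\tag{14}$$

*for non-random numbers $b_{ik}$ and $b$. Then (9) and, under its additional assumption, (10) hold with $Cb\sqrt{n/N}$ added to the right-hand side. Here $\boldsymbol x_\infty$ and $V$ are computed from $\boldsymbol W$.*

**Corollary 3 (Simultaneous asymptotics for $L$, $n$ and $N$.)** *Assume the conditions of Remark 1. Suppose that $\boldsymbol W$ has unit column sums, that $\boldsymbol W^l\to\boldsymbol W^{(\infty)}$ as $l\to\infty$, and that the agents pool their current posteriors after every $\beta$th data point. Then the bounds of Theorem 3 hold, with $\boldsymbol x_\infty$ and $V$ computed from $\boldsymbol W^{(\infty)}$ and*

$$b=\beta\max_i\sum_{l=0}^\infty\sum_{j=1}^n\big|w_{ji}^{(l)}-w_{ji}^{(\infty)}\big|<\infty.\tag{15}$$

For instance, in the star-shaped population of [6, Example 14] each follower gives weight $w/(1+w)$ to the influencer and keeps the rest. Then $b=2\beta(1+w)/w$ for every $n\ge2$. For fixed $\beta$ and $w>0$, the rates of Theorem 1 are unchanged.

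## 5 Examples of missing data

All populations in this section are assumed to be regular.

### 5.1 Data missing completely at random

If every $v_j$ is constant, then $x_{i\infty}=x_0$, and (10) applies with the single function $u_1=1$. Suppose further that $q=1$, that $v_j=v$ for all $j$, and that $\boldsymbol W$ has unit column sums. Then (5) becomes

$$V=J(x_0)^{-1}\left[\boldsymbol 1\boldsymbol 1^T+\frac1vI+\frac{1-v}v\boldsymbol W^T\boldsymbol W\right].$$

A total variation bound carries over to every statistic of the population. For isolated agents, with $\bar X_N$ their average guess, the normalized disagreement

$$\frac{NvJ(x_0)}{2-v}\sum_{i=1}^n(X_{iN}-\bar X_N)^2$$

is therefore within $C\sqrt{n/N}$ of the $\chi^2_{n-1}$ distribution in total variation.

### 5.2 Bernoulli distribution

The functions on $\mathcal D=\{0,1\}$ form a space of dimension two. The diversity is thus at most two, and $\mathcal E_N\le C\sqrt{n/N}$ even if all agents have different biases. The same argument applies to every finite sample space.

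### 5.3 Normal distribution with known variance

For $D\sim\mathcal N(x_0,\sigma^2)$, the biased mechanism of [6, Example 10] is

$$v_j(z)=v_j^{\max}\exp\left[-s_j(z-y_j)^2/(2\sigma^2)\right].$$

Suppose the preferred values $y_j$ and the strengths $s_j\ge0$ are uniformly bounded. Choose $t=O(\sqrt{\log(en)})$ with $E[F(D)^21(|D|>t)]\le1/(2n)$. For $|z|\le t$, the exponent lies in $[-a,0]$ with $a=O(\log(en))$. On this interval the Taylor polynomial of the exponential function of degree $k-1$ has error at most $a^k/k!$, which is at most $e^{-k}$ when $k\ge e^2a$.

Consequently, for some $k=O(\log(en))$, the left-hand side of (7) is at most $1/n$ when $h_j$ is a suitable polynomial of degree at most $2k-2$ multiplied by $1(|z|\le t)$. The diversity is $O(\log(en))$, and (12) gives

$$\mathcal E_N\le C\log(en)\sqrt{n/N},$$

where $C$ also depends on the bounds for $y_j$ and $s_j$.

## 6 Discussion

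In the worst case, the amount of data needed for joint normality is governed by the number of agents and by the diversity of their missingness mechanisms. Within the class of regular populations, the network does not enter the upper bound, and the lower bound is attained by isolated agents. These agents all have the correct limiting opinion, so joint normality can fail without any asymptotic bias.

The results have three limitations. First, Theorem 2 is a worst-case statement for the normal family. It does not determine the error of each particular population, and we do not know whether the logarithm in Section 5.3 is needed. Second, $q$ is fixed and the column sums of $\boldsymbol W$ are bounded. Third, Theorem 3 covers data-dependent weights only under (14). It does not treat networks whose long-run structure is determined by the beliefs themselves.

## A Proofs

Throughout, $C$ and $c$ are positive constants with the dependence stated in the result being proved. We write $\|\cdot\|$ for the Frobenius norm and $\preceq$ for the order of positive semidefinite matrices. The squared Hellinger distance is $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over product measures, and $\mathrm{TV}\le\mathrm{Hel}$.

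### A.1 Linearization of the posteriors

The first lemma is a deterministic Laplace approximation. We state it in Hellinger distance so that the errors of different agents add in squares.

**Lemma 1 (One posterior.)** *Let $y\in\mathcal X_0$ and $a\in[1/K,K]$, and let $\pi$ satisfy (R3) at $y$. For $Z\in\mathbb R^q$ and $Z'\in\mathbb R$, let $X$ have density proportional to*

$$\pi(x)\exp\left\{\sqrt NZ^T[\eta(x)-\eta(y)]-(Na+\sqrt NZ')\mathcal K(y,x)\right\},\tag{A.1}$$

*or any distribution if (A.1) is not integrable. Put $H_0=aJ(y)$, $\mu=H_0^{-1}\eta'(y)^TZ$ and $R=1+|Z|+|Z'|$. Then*

$$\mathrm{Hel}^2\left(\mathcal L(\sqrt N(X-y)),\ \mathcal N(\mu,H_0^{-1})\right)\le CR^6/N.$$

**Proof.** Since $\mathrm{Hel}^2\le2$, we may assume $R^3\le c_0\sqrt N$ for a small constant $c_0$. In particular $N\ge c_0^{-2}$. By compactness, the eigenvalues of $H_0$ lie in a fixed interval $[\lambda,C]$ with $\lambda>0$, and $|\mu|\le CR$.

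Let $p(u)$ be (A.1) at $x=y+u/\sqrt N$, multiplied by $e^{-\mu^TH_0\mu/2}/\pi(y)$, with $p(u)=0$ if $x\notin\mathcal X$. Let

$$\varphi(u)=\exp[-(u-\mu)^TH_0(u-\mu)/2].$$

Near $y$, and uniformly in $y\in\mathcal X_0$, we have

$$\eta(x)-\eta(y)=\eta'(y)(x-y)+O(|x-y|^2),\qquad \mathcal K(y,x)=\tfrac12(x-y)^TJ(y)(x-y)+O(|x-y|^3).$$

Together with (R3), this shows that for some fixed $\delta_0>0$ and all $|u|\le\delta_0\sqrt N$, the function $r=\log(p/\varphi)$ satisfies

$$|r(u)|\le C\,\frac{|u|+R|u|^2+|u|^3}{\sqrt N}\le C_1\frac{R^3+|u-\mu|^3}{\sqrt N}.\tag{A.2}$$

Choose $\delta\le\delta_0$ with $2C_1\delta\le\lambda/4$. Take $c_0$ so small that $C_1c_0\le1$ and $|\mu|\le\delta\sqrt N$. For $|u|\le\delta\sqrt N$ we then have $|r(u)|\le1+\lambda|u-\mu|^2/4$. Since $(\sqrt p-\sqrt\varphi)^2\le\varphi r^2e^{|r|}$, (A.2) gives

$$\int_{|u|\le\delta\sqrt N}(\sqrt p-\sqrt\varphi)^2\le\frac CN\int(R^6+|u-\mu|^6)e^{-\lambda|u-\mu|^2/4}du\le\frac{CR^6}N.$$

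By Markov's inequality, the integral of $\varphi$ over $|u|>\delta\sqrt N$ is at most $CR^2/N$.

It remains to bound the tail of $p$. The map $\eta^{-1}$ is uniformly continuous on a compact neighbourhood of $\eta(\mathcal X_0)$. Hence $|x-y|>\delta$ implies $|\eta(x)-\eta(y)|\ge\delta'$ for a fixed small $\delta'>0$. As a function of the natural parameter, $\mathcal K(y,\cdot)$ is convex and vanishes at $\eta(y)$. It is also bounded away from zero on the sphere of radius $\delta'$ around $\eta(y)$, uniformly in $y$. Therefore

$$\mathcal K(y,x)\ge c|\eta(x)-\eta(y)|\ge c\delta'\qquad\text{for }|x-y|>\delta.$$

For such $x$ and small $c_0$, the exponent in (A.1) is at most

$$(CR\sqrt N-Na)\mathcal K(y,x)\le-K\mathcal K(y,x)-cN.$$

By (R3), the integral of $p$ over $|u|>\delta\sqrt N$ is at most $KN^{q/2}e^{-cN}\le C/N$.

We have shown that $\int(\sqrt p-\sqrt\varphi)^2\le CR^6/N$. The squared Hellinger distance between the normalized densities is at most $4\int(\sqrt p-\sqrt\varphi)^2/\int\varphi$, and $\int\varphi\ge c$. □

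Let $Y_k\in\mathbb R^{nq}$ have blocks $\bar M_{ik}H_i^{-1/2}\psi(D_k;x_{i\infty})$. By (4), $E[Y_k]=0$. Put

$$S=N^{-1/2}\sum_{k=1}^NY_k,\qquad\Sigma=\mathrm{Cov}(Y_1),$$

and let $G\sim\mathcal N(0,I)$ be independent of everything else. Then $V=H^{-1/2}(I+\Sigma)H^{-1/2}$.

**Lemma 2 (All posteriors.)** *Every regular population satisfies*

$$\mathrm{TV}\left(\mathcal L(\sqrt N(\boldsymbol X_N-\boldsymbol x_\infty)),\ \mathcal L(H^{-1/2}(S+G))\right)\le C\sqrt{n/N}.$$

**Proof.** The posterior $P_i$ has the form (A.1), with $y=x_{i\infty}$, $a=\bar v_i$ and

$$Z_i=N^{-1/2}\sum_k\bar M_{ik}[T(D_k)-\rho(x_{i\infty})],\qquad Z_i'=N^{-1/2}\sum_k(\bar M_{ik}-\bar v_i).\tag{A.3}$$

These are normalized sums of independent centred variables, and $0\le\bar M_{ik}\le K$. By Rosenthal's inequality, $R_i=1+|Z_i|+|Z_i'|$ satisfies $E[R_i^6]\le C$.

Given the data and the missingness indicators, both vectors in the lemma have independent blocks. The laws of their $i$th blocks are the two distributions compared in Lemma 1. The conditional total variation distance is thus at most $C(\sum_iR_i^6/N)^{1/2}$. Taking expectations completes the proof. □

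### A.2 Sums with added normal noise

The next proof follows Bonis [1, Section 4] in representing the score by a truncated exchangeable pair. We combine this with de Bruijn's identity.

**Lemma 3 (Smoothed sums.)** *Let $\xi_1,\dots,\xi_m$ be independent centred random vectors with finite fourth moments, and let $\Sigma=\sum_k\mathrm{Cov}(\xi_k)$. If $G\sim\mathcal N(0,I)$ is independent of them, then*

$$\mathrm{TV}\Big(\mathcal L\big(\textstyle\sum_k\xi_k+G\big),\ \mathcal N(0,I+\Sigma)\Big)^2\le7\displaystyle\sum_kE\left[|\xi_k|^2\,\xi_k^T(I+\Sigma)^{-1}\xi_k\right].$$

**Proof.** For a centred vector $U$ with covariance $\Omega$ and smooth positive density $p$, define

$$\mathcal I(U)=E\left|\Omega^{1/2}\nabla\log p(U)+\Omega^{-1/2}U\right|^2.$$

This quantity is invariant under invertible linear maps. Take $U=\xi+G$ with $\xi=\sum_k\xi_k$, so that $\Omega=I+\Sigma$. Since $\nabla\log p(U)=-E[G\mid U]$,

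$$\mathcal I(U)=E\left|\Omega^{-1/2}E[\xi-\Sigma G\mid U]\right|^2.$$

Let $\xi_k'$ be independent copies of the $\xi_k$, let $\Delta_k=\xi_k-\xi_k'$, and put

$$g_k=\begin{cases}1-\exp(-\Delta_k^TG-|\Delta_k|^2/2),&|\Delta_k|\le1,\\2,&|\Delta_k|>1.\end{cases}$$

Write $\chi_k=1(|\Delta_k|\le1)$. For bounded measurable $\phi$, a shift of $G$ followed by an exchange of $\xi_k$ and $\xi_k'$ gives

$$E\left[\Delta_k\chi_ke^{-\Delta_k^TG-|\Delta_k|^2/2}\phi(U)\right]=E[\Delta_k\chi_k\phi(U-\Delta_k)]=-E[\Delta_k\chi_k\phi(U)].$$

Hence $E[\Delta_kg_k\mid U]=2E[\Delta_k\mid U]=2E[\xi_k\mid U]$. Since $\sum_kE[\Delta_k\Delta_k^T]=2\Sigma$, it follows that $2E[\xi-\Sigma G\mid U]=E[R_1+R_2\mid U]$, where

$$R_1=\sum_k\big(\Delta_kg_k-E[\Delta_kg_k\mid G]\big),\qquad R_2=\sum_kE\big[\Delta_k(g_k-\Delta_k^TG)\mid G\big].$$

Given $G$, the terms of $R_1$ are independent and centred, and $R_2$ is constant. For every unit vector $e$ we have $\sum_kE(e^T\Omega^{-1/2}\Delta_k)^2\le2$. The Cauchy–Schwarz inequality therefore gives

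$$|\Omega^{-1/2}R_2|^2\le2\sum_kE[(g_k-\Delta_k^TG)^2\mid G].$$

By Jensen's inequality and $\Omega\succeq I$,

$$4\mathcal I(U)\le\sum_kE[|\Delta_k|^2g_k^2]+2\sum_kE(g_k-\Delta_k^TG)^2.$$

Condition on $\Delta_k$ and put $r=|\Delta_k|$. If $r\le1$, the second moments of $g_k$ and $g_k-\Delta_k^TG$ are $e^{r^2}-1$ and $e^{r^2}-1-r^2$. If $r>1$, they are $4$ and $4+r^2$. In both cases they are at most $4r^2$ and $5r^4$, respectively. Expanding $|\Delta_k|^4$ shows that $E|\Delta_k|^4\le8E|\xi_k|^4$. Thus

$$\mathcal I(U)\le28\sum_kE|\xi_k|^4.\tag{A.4}$$

Now let $U_s=\sqrt{1-s}\,U+\sqrt s\,G'$, with $G'\sim\mathcal N(0,\Omega)$ independent of $U$. De Bruijn's identity [11, Lemma 2.3] states that the relative entropy of $\mathcal L(U)$ with respect to $\mathcal N(0,\Omega)$ equals

$$\int_0^1\frac{\mathcal I(U_s)}{2(1-s)}\,ds.$$

The vector $U_s$ is the sum of $\sqrt{1-s}\,\xi$ and an independent $\mathcal N(0,I+s\Sigma)$ vector. Applying (A.4) to $(I+s\Sigma)^{-1/2}U_s$ gives

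$$\mathcal I(U_s)\le28(1-s)^2\sum_kE\big[(\xi_k^T(I+s\Sigma)^{-1}\xi_k)^2\big]\le28(1-s)\sum_kE\big[|\xi_k|^2\,\xi_k^T(I+s\Sigma)^{-2}\xi_k\big].$$

Since $\int_0^1(I+s\Sigma)^{-2}ds=(I+\Sigma)^{-1}$, the relative entropy is at most $14\sum_kE[|\xi_k|^2\xi_k^T(I+\Sigma)^{-1}\xi_k]$. Pinsker's inequality finishes the proof. □

### A.3 Upper bounds

**Proof of Theorem 1.** By Lemma 2, it suffices to bound the distance between $\mathcal L(S+G)$ and $\mathcal N(0,I+\Sigma)$.

*Step 1: Shared and individual randomness.* Let $\tilde T=(1,T^T)^T$, so that $|\tilde T|=F$. By regularity,

$$H_i^{-1/2}\psi(z;x_{i\infty})=B_i\tilde T(z)$$

for $q\times(q+1)$ matrices with $\|B_i\|\le C$. Let $\Theta_j$ be the $nq\times(q+1)$ matrix with blocks $w_{ji}B_i$, $i=1,\dots,n$, and put $a_j=\|\Theta_j\|^2$. Then $Y_k=\sum_jM_{jk}\Theta_j\tilde T(D_k)$. By (R1) and the Cauchy–Schwarz inequality, for all real $c_1,\dots,c_n$,

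$$\sum_ja_j\le Cn,\qquad\Big\|\sum_jc_j\Theta_j\Big\|^2\le C\sum_{i,j}w_{ji}c_j^2.\tag{A.5}$$

Given $D_k=z$, the vector $Y_k$ has mean and covariance

$$m(z)=\sum_jv_j(z)\Theta_j\tilde T(z),\qquad\Gamma(z)=\sum_j\Gamma_j(z),$$

where $\Gamma_j=v_j(1-v_j)\Theta_j\tilde T\tilde T^T\Theta_j^T$. By (A.5), $|m|^2\le CnF^2$.

Put $\Sigma_0=E[m(D)m(D)^T]$, $\bar\Gamma=E[\Gamma(D)]$ and $\Omega=I+\bar\Gamma$. Then $\Sigma=\Sigma_0+\bar\Gamma$. Let $\hat\Gamma_j$ and $\hat\Gamma$ be the averages of $\Gamma_j(D_k)$ and $\Gamma(D_k)$ over $k$. We split $S=S_0+S_1$, where

$$S_0=N^{-1/2}\sum_km(D_k),\qquad S_1=N^{-1/2}\sum_{j,k}[M_{jk}-v_j(D_k)]\,\Theta_j\tilde T(D_k).$$

*Step 2: Three replacements.* Condition on the data. Then $S_1$ is a sum of $nN$ independent centred vectors, with total covariance $\hat\Gamma$. The fourth central moment of a Bernoulli variable is at most its variance. By Lemma 3, the conditional law of $S_1+G$ is therefore within $\sqrt{7\varepsilon_1/N}$ of $\mathcal N(0,I+\hat\Gamma)$, where

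$$\varepsilon_1=\sum_j\frac{a_j}N\sum_kF(D_k)^2\,\mathrm{tr}\left[\Gamma_j(D_k)(I+\hat\Gamma)^{-1}\right].$$

Next, put $\delta=\|\Omega^{-1/2}(\hat\Gamma-\bar\Gamma)\Omega^{-1/2}\|$. The distance between $\mathcal N(0,I+\hat\Gamma)$ and $\mathcal N(0,\Omega)$ is at most $2\delta$. This is trivial if $\delta>1/2$. Otherwise, with $\lambda_l$ the eigenvalues of the matrix in the definition of $\delta$, the relative entropy is $\frac12\sum_l[\lambda_l-\log(1+\lambda_l)]\le\delta^2/2$, and Pinsker's inequality applies. By independence of the data, $E[\delta^2]\le\varepsilon_2/N$, where

$$\varepsilon_2=E\,\mathrm{tr}\left[\Omega^{-1}\Gamma(D)\Omega^{-1}\Gamma(D)\right].$$

These two replacements turn $S+G$ into $S_0+G+G_1$, with an independent $G_1\sim\mathcal N(0,\bar\Gamma)$. By Lemma 3 again, the law of $S_0+G$ is within $\sqrt{7\varepsilon_3/N}$ of $\mathcal N(0,I+\Sigma_0)$, where

$$\varepsilon_3=E\left[|m(D)|^2\,m(D)^T(I+\Sigma_0)^{-1}m(D)\right].$$

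Altogether,

$$\mathrm{TV}\big(\mathcal L(S+G),\mathcal N(0,I+\Sigma)\big)\le E\min\Big\{1,\sqrt{\tfrac{7\varepsilon_1}N}\Big\}+2\sqrt{\tfrac{\varepsilon_2}N}+\sqrt{\tfrac{7\varepsilon_3}N}.\tag{A.6}$$

*Step 3: Three trace bounds.* The matrix $\hat\Gamma_j$ has rank at most $q+1$, and $\hat\Gamma_j\preceq I+\hat\Gamma$. Hence

$$\mathrm{tr}[\hat\Gamma_j(I+\hat\Gamma)^{-1}]\le q+1.\tag{A.7}$$

With $\Gamma_*=\sum_j\Theta_j\Theta_j^T$ we have $\Gamma(z)\preceq F(z)^2\Gamma_*$. Since also $\Omega^{-1}\bar\Gamma\Omega^{-1}\preceq I$,

$$\mathrm{tr}[\Omega^{-1}\Gamma\Omega^{-1}\Gamma]\le F^2\,\mathrm{tr}[\Omega^{-1}\Gamma\Omega^{-1}\Gamma_*],\qquad\mathrm{tr}[\Omega^{-1}\bar\Gamma\Omega^{-1}\Gamma_*]\le\mathrm{tr}\,\Gamma_*\le Cn.\tag{A.8}$$

Finally, take $h_j$ from Definition 2. The function $m_0=\sum_jh_j\Theta_j\tilde T$ takes its values in a fixed subspace of dimension at most $d(q+1)$. By (A.5), (7) and (R1),

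$$E|m(D)-m_0(D)|^2\le C\sum_{i,j}w_{ji}\,d/n\le Cd.$$

Let $\Pi$ be the orthogonal projection onto that subspace. The matrix $\Sigma_0(I+\Sigma_0)^{-1}$ is dominated by both $I$ and $\Sigma_0$. Therefore

$$\mathrm{tr}[\Sigma_0(I+\Sigma_0)^{-1}]\le\mathrm{tr}\,\Pi+E|(I-\Pi)m(D)|^2\le Cd.\tag{A.9}$$

*Step 4: Proof of (9).* Let $\tau=\tau(n/d)$, and split each of $E[\varepsilon_1]$, $\varepsilon_2$ and $\varepsilon_3$ according to whether $F\le\tau$ or $F>\tau$ at the data point concerned. By (A.7), (A.8) and (A.9), the parts with $F\le\tau$ are at most $C\tau^2n$, $C\tau^2n$ and $C\tau^2nd$, respectively.

For the parts with $F>\tau$, we bound the inverse matrices by $I$ and use

$$\sum_ja_jF^2\,\mathrm{tr}\,\Gamma_j\le Cn^2F^4,\qquad(\mathrm{tr}\,\Gamma)^2\le Cn^2F^4,\qquad|m|^4\le Cn^2F^4.$$

By (8), each of these parts is at most $Cn^2\cdot d/n=Cnd$. Inserting the bounds in (A.6) proves (9).

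*Step 5: Proof of (10).* If $v_j=cu_t$ with $0\le c\le1$, then

$$v_j(1-v_j)=c(1-c)u_t+c^2u_t(1-u_t).$$

Let $\phi$ be one of the $2r$ functions $u_t$ and $u_t(1-u_t)$. The matrices $E[\phi\tilde T\tilde T^T]$ and $E[F^2\phi\tilde T\tilde T^T]$ have the same null space. So the second is at most $\kappa$ times the first, where $\kappa$ depends only on the list and the model. The sample versions of both matrices vanish almost surely on that null space. By Chebyshev's inequality, outside an event of probability at most $C/N$, all these sample versions lie between one half and twice their expectations.

Taking non-negative linear combinations gives $E[F^2\Gamma]\preceq\kappa\bar\Gamma$. Outside the exceptional event, it also gives

$$N^{-1}\sum_kF(D_k)^2\Gamma_j(D_k)\preceq4\kappa\hat\Gamma_j\qquad\text{for all }j.$$

The coordinates of $m$ belong to the fixed finite-dimensional space spanned by the coordinates of $u_1\tilde T,\dots,u_r\tilde T$. By equivalence of norms on this space, $E[F^2mm^T]\preceq\kappa\Sigma_0$ after enlarging $\kappa$.

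The diversity is at most $\min(r,n)$. Thus (A.7)–(A.9) give $\varepsilon_2,\varepsilon_3\le Cn$, and $\varepsilon_1\le Cn$ outside the exceptional event. Now (10) follows from (A.6). □

**Proof of Corollary 1.** For (11), take $d=n$ in (9). If $T$ is bounded, then $\tau(u)\le\sup F$. For normal data with known variance, $E[F^41(F>t)]\le Ce^{-ct^2}$, so that $\tau(u)^2\le C\log(eu)$. □

**Proof of Corollary 2.** By regularity, the diagonal blocks of $V$ are uniformly bounded. A union bound shows that the largest block of a $\mathcal N(0,V)$ vector has length $O_p(\sqrt{\log(en)})$. Since $\mathcal E_N\to0$, the same holds for $\sqrt N(\boldsymbol X_N-\boldsymbol x_\infty)$. The hypothesis implies $n=o(N)$, so the two equivalences follow from the triangle inequality. □

**Proof of Theorem 3.** We may assume $b\le\sqrt N$, as the claim is trivial otherwise. The modified posterior of $A_i$ still has the form (A.1) with $y=x_{i\infty}$ and $a=\bar v_i$. The variables (A.3) are replaced by $\tilde Z_i$ and $\tilde Z_i'$, and by (14),

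$$|\tilde Z_i-Z_i|+|\tilde Z_i'-Z_i'|\le CN^{-1/2}\sum_kb_{ik}F(D_k).$$

By Minkowski's inequality, the right-hand side has $L^6$ norm at most $Cb/\sqrt N\le C$. The proof of Lemma 2 therefore applies, with $S$ replaced by the vector $\tilde S$ with blocks $H_i^{-1/2}\eta'(x_{i\infty})^T\tilde Z_i$. Conditioning on the data and the missingness indicators gives

$$\mathrm{TV}\big(\mathcal L(\tilde S+G),\mathcal L(S+G)\big)\le E|\tilde S-S|\le Cb\sqrt{n/N}.$$

The distance from $\mathcal L(S+G)$ to $\mathcal N(0,I+\Sigma)$ was bounded in the proof of Theorem 1. □

**Proof of Corollary 3.** By time $N$, the likelihood of $D_k$ has been pooled $l_k=\lfloor N/\beta\rfloor-\lfloor(k-1)/\beta\rfloor$ times. Thus $w_{ji,k}=w_{ji}^{(l_k)}$. Each value of $l_k$ occurs at most $\beta$ times, so (14) holds with $\boldsymbol W^{(\infty)}$ as the fixed matrix and $b$ as in (15). This $b$ is finite because convergent powers of a matrix converge geometrically.

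Both $\boldsymbol W^{(\infty)}$ and the matrix $\boldsymbol W^{\lfloor N/\beta\rfloor}$ that pools the priors have unit column sums. Regularity and (R3) follow as in Remark 1, and Theorem 3 applies. □

### A.4 Lower bounds

**Proof of Theorem 2(a).** We construct rare sets of data values, each of which is discarded by half of the agents in a subgroup. Contrasts between the guesses then reveal the skewness of the data within these sets. All constants in this proof are absolute.

*Step 1: The size of the subgroup.* Write $g(n,d)=nd\log(en/d)$. For each power of two $m$ with $2\le m\le n$, put $p_m=\min(d-1,m/2)$ and $g_m=g(m,p_m)$. Then $g_m\le m^2$ and $g_{2m}\le8g_m$. For the largest such $m$ we have $m\ge n/2$, $p_m\ge d/4$ and $\log(em/p_m)\ge\frac12\log(en/d)$, so that $g_m\ge g(n,d)/16$.

Let $\delta\in(0,1)$ be a small constant, to be fixed in Step 4, and let $n_0\ge4/\delta$. Choose the largest $m$ with $g_m\le\delta N$, and write $p=p_m$. Then

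$$\min\left\{\frac\delta8,\frac{g(n,d)}{16N}\right\}\le\frac{g_m}N\le\delta,\qquad m\ge\tfrac12\min\{n,\sqrt{\delta N}\}.\tag{A.10}$$

*Step 2: The population.* Put $t^2=\frac18\log(em/p)$ and $a=1/(200mt)$. The integral of $|z|$ against the standard normal density, over either $[3t,4t]$ or $[-2t,-t]$, is at least

$$\frac{t^2e^{-8t^2}}{\sqrt{2\pi}}\ge\frac{t^2p}{7m}\ge pa,$$

where we used $t^3\ge8^{-3/2}>7/200$. We can therefore choose disjoint sets $\mathcal C_1,\dots,\mathcal C_p$, each made of one subinterval of $[3t,4t]$ and one of $[-2t,-t]$, such that this integral equals $a$ over every subinterval. Then

$$E[D1_{\mathcal C_r}(D)]=0,\qquad P(D\in\mathcal C_r)\le\frac{2a}t=\frac1{100mt^2}.$$

Since $m$ is a power of two and $p<m$, a Hadamard matrix provides vectors $e_1,\dots,e_p\in\{-1,1\}^m$ that are orthogonal to each other and to $(1,\dots,1)$. Take $\boldsymbol W=I$, give all agents the prior $\mathcal N(0,1)$, and put

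$$v_i=1-\sum_{r=1}^p\frac{1-e_{ri}}2\,1_{\mathcal C_r}\quad(i\le m),\qquad v_i=1\quad(i>m).$$

These mechanisms take the values 0 and 1, and they span a space of dimension at most $p+1\le d$. Moreover $\bar v_i\ge0.96$ and $x_{i\infty}=0$. The population is regular with $K=5$, and so is the subgroup formed by its first $m$ agents.

*Step 3: Reduction to contrasts.* By Lemma 2, the law of $(\sqrt NX_{iN})_{i\le m}$ is within $C\sqrt{m/N}$ of that of

$$\big(Z_i/\bar v_i+G_i/\sqrt{\bar v_i}\big)_{i\le m},\qquad Z_i=N^{-1/2}\sum_kv_i(D_k)D_k.$$

Multiply coordinate $i$ by $\bar v_i$, add independent $\mathcal N(0,1-\bar v_i)$ noise, and take inner products with the vectors $e_r/\sqrt m$. These operations preserve normality and do not increase total variation distances. Since $\sum_ie_{ri}v_i=(m/2)1_{\mathcal C_r}$, they turn the last vector into $U=(U_1,\dots,U_p)$, where

$$U_r=\sum_{k=1}^N\zeta_r(D_k)+\tilde G_r,\qquad\zeta_r(z)=\tfrac12\sqrt{m/N}\,z1_{\mathcal C_r}(z).$$

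The $\tilde G_r$ are standard normal, and independent of each other and of the data. Hence the left-hand side of (13) is at least

$$\inf_{Q'}\mathrm{TV}(\mathcal L(U),Q')-C\sqrt{m/N},\tag{A.11}$$

where $Q'$ ranges over the normal laws on $\mathbb R^p$.

Put $\theta=\frac t2\sqrt{m/N}$ and $\omega=\sqrt p\,\theta$. Then $\theta^2\le\omega^2=g_m/(32N)\le\delta$. On $\mathcal C_r$, the second moment of $D$ is at most $6ta$ and the third lies between $5t^2a$ and $16t^2a$. For $\zeta_r=\zeta_r(D)$ this gives

$$E\zeta_r=0,\qquad|\zeta_r|\le4\theta,\qquad NE\zeta_r^2\le1,\qquad\frac\theta{160}\le NE\zeta_r^3\le\frac\theta{50}.\tag{A.12}$$

*Step 4: Detecting skewness.* Let $U'$ and $U''$ be independent copies of $U$, and put $U^*=U+U'-2U''$. The same combination of three independent vectors with a common normal law is symmetric about zero. We test for symmetry with

$$\Psi(u)=\mathrm{Im}\prod_{r=1}^p\left(1+\mathrm ip^{-1/2}\sin u_r\right).$$

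Products of this type are familiar from McLeish's proof of the martingale central limit theorem [10]. The function $\Psi$ is odd, and $|\Psi|\le(1+1/p)^{p/2}<2$. Therefore, for every normal $Q'$,

$$E[\Psi(U^*)]\le12\,\mathrm{TV}(\mathcal L(U),Q').\tag{A.13}$$

Let $\chi_r$ be the characteristic function of $\zeta_r$. By (A.12), $NE\zeta_r^4\le16\theta^2$. For $|s|\le2$ and small $\delta$, Taylor expansion thus gives

$$N\log\chi_r(s)=-\tfrac12s^2NE\zeta_r^2-\tfrac{\mathrm i}6s^3NE\zeta_r^3+O(\theta^2).$$

Consequently

$$Ee^{\mathrm iU_r^*}=e^{-3}\chi_r(1)^{2N}\chi_r(-2)^N=\exp\left[-3-3NE\zeta_r^2+\mathrm iNE\zeta_r^3+O(\theta^2)\right].$$

By (A.12), $E[\sin U_r^*]\ge c\theta$ for every $r$ when $\delta$ is small.

The coordinates of $U^*$ are dependent. Let $\mathcal F$ record, for each of the $3N$ data points involved, which set $\mathcal C_r$ it belongs to, if any. Let $N_r$ be the number of these points in $\mathcal C_r$. Given $\mathcal F$, the coordinates of $U^*$ are independent. Each $U_r^*$ is then the sum of a centred normal variable and $N_r$ independent centred terms bounded by $8\theta$.

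Replace these terms one at a time by their negatives. This preserves their first two moments, and in the end it changes the sign of $\alpha_r=E[\sin U_r^*\mid\mathcal F]$. Taylor's formula therefore yields $|\alpha_r|\le CN_r\theta^3$.

The variable $\sum_rN_r$ is binomial with mean at most $3Np/(100mt^2)\le p/\theta^2$. Its second moment is thus at most $2p^2/\theta^4$. Hence $A=p^{-1/2}\sum_r|\alpha_r|$ satisfies $E[A^2]\le Cp\theta^2=C\omega^2$.

By conditional independence,

$$E[\Psi(U^*)\mid\mathcal F]=\mathrm{Im}\prod_r\left(1+\mathrm ip^{-1/2}\alpha_r\right).$$

This differs from $p^{-1/2}\sum_r\alpha_r$ by at most $3A^2$. Indeed, the difference is at most $e^A-1-A$ if $A\le1$, and at most $2+A$ if $A>1$. Taking expectations gives

$$E[\Psi(U^*)]\ge c\omega-C\omega^2\ge c\omega/2,$$

once $\delta$ is fixed at a sufficiently small value.

*Step 5: Conclusion.* By (A.13), the infimum in (A.11) is at least $c\omega/24$. Since $p\log(em/p)\ge\log(em)$, we have

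$$\sqrt{m/N}\le\omega\sqrt{32/\log(em)}.$$

By (A.10), $m$ is large when $n_0$ is large. We may therefore choose $n_0$ so that (A.11) is at least $c\omega/48$. The first part of (A.10) now gives (13). □

**Proof of Theorem 2(b).** Take $\boldsymbol W=I$ and $v_i=1$, and give $A_i$ the prior $\mathcal N((-1)^i,1)$. This population is regular with $K=5$, and $\boldsymbol x_\infty=0$. With independent standard normal $G_i$,

$$X_{iN}=\frac{(-1)^i+\sum_kD_k}{N+1}+\frac{G_i}{\sqrt{N+1}}.$$

As $n$ is even, $\sum_i(-1)^iX_{iN}$ is normal with mean and variance both equal to $n/(N+1)$. It is positive with probability $\Phi(\sqrt{n/(N+1)})$. Under $\mathcal N(0,V)$ the same contrast is positive with probability $1/2$. □
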